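# A Short Proof of Rank Aware Recovery for Thresholding and MUSIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blanchard, Leedy, and Wu showed that Rank Aware Row Thresholding (RART), or discrete MUSIC, recovers a rank $r$ matrix with $k$ nonzero rows out of $n$ from $m \geq C\nu^{-1}k(\log(n/\epsilon)/r+1)$ Gaussian measurements with probability at least $1-\epsilon$. Here $\nu$ is the orthogonalized coherence. Their argument rests on an estimate for the smallest singular value of a Gaussian matrix. We give a self-contained proof that needs no spectral information, using only Bessel's inequality and one application of Markov's inequality. It yields the explicit constant $C=3$. We also show that the guarantee holds conditionally on the random quantity $\nu$, and that it fails for every $C<2$.

*Keywords:* Compressed Sensing, Joint Sparsity, Rank Aware, Thresholding, MUSIC, Chi-square Distribution

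## 1. Introduction

Linearly independent signals with a common support are easier to recover together than separately. For thresholding, the gain was quantified by Blanchard, Leedy, and Wu [1, Theorem 2.5]: the rank of the signal matrix divides the logarithmic term in the number of measurements. Their proof controls the sensing matrix on every vector with the given support. In this letter we show that it is enough to follow the images of $r$ fixed orthonormal vectors. The theorem then reduces to a comparison of two independent chi-square variables.

### 1.1. Row-sparse Recovery by Thresholding

Let $X\in\mathbb{R}^{n\times r}$ have its nonzero rows indexed by $S=\operatorname{rowsupp}(X)$, where $|S|=k$. The task is to find $X$ from $A\in\mathbb{R}^{m\times n}$ and $Y=AX$. We write $A_i$ for a column of $A$, $A_S$ for the columns indexed by $S$, and $X_{(S)}$ for the corresponding rows of $X$, so that $Y=A_SX_{(S)}$. The columns of $\operatorname{orth}(M)$ are an orthonormal basis of the column space of $M$. A *standard Gaussian* vector or matrix has i.i.d. $\mathcal N(0,1)$ entries, and logarithms are natural.

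RART ranks the columns of $A$ by the lengths of their projections onto the column space of $Y$. These lengths do not depend on the choice of basis.

> **Algorithm 1** RART / MUSIC
>
> **Input:** $Y$, $A$, $k$. **Output:** $\hat X$.
>
> 1. Set $U=\operatorname{orth}(Y)$.
> 2. Let $T$ index the $k$ largest values of $\|U^*A_i\|_2$, with ties broken arbitrarily.
> 3. Set $\hat X_{(T)}=A_T^\dagger Y$ and $\hat X_{(T^c)}=0$.

The spread of these lengths over the true support is measured as follows.

**Definition 1.1** ([1]). *With $U=\operatorname{orth}(AX)$, the* orthogonalized coherence *is*
$$
\nu_X(A)=\frac{\min_{i\in S}\|U^*A_i\|_2^2}{\max_{i\in S}\|U^*A_i\|_2^2}\in[0,1].
$$

### 1.2. Rank Aware Recovery Guarantees

When $\operatorname{rank}(X)=k$, Feng and Bresler [2] showed that $k+1$ generic measurements suffice for MUSIC. For smaller rank, Davies and Eldar [3] introduced rank aware pursuits, while Lee, Bresler, and Junge [4] and Kim, Lee, and Ye [5] combined MUSIC with a partial estimate of the support. Blanchard and Davies [6] proved that rank aware pursuits succeed with $Ck(\log(n/\epsilon)/r+1)$ Gaussian measurements. Building on their lemmas, [1] established that with probability at least $1-\epsilon$, RART succeeds if
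$$
m\geq \frac{C}{\nu_X(A)}\,k\left(\frac{\log(n/\epsilon)}{r}+1\right), \tag{1}
$$
where $C$ is an unspecified constant.

The proof in [1], which is the only one we know, combines three estimates:

- a lower bound on $\max_{i\in S}\|U^*A_i\|_2$ in terms of $\sigma_{\min}(A_S)$ [6, Lemma 2];
- a tail bound for the columns outside $S$ [6, Lemma 3];
- a lower tail bound for $\sigma_{\min}(A_S)$, which comes from concentration of measure and a covering of the sphere [7].

The related asymptotic analysis of subspace pursuit in [8, Appendix A] is also spectral. It applies the Marchenko–Pastur law to the $r$ smallest singular values of $A_S$.

Singular values enter these arguments because $U$ depends on $A_S$, and its span is therefore treated as the worst $r$-dimensional subspace of the range of $A_S$. For RART, however, this span is the image under $A_S$ of a *fixed* subspace. This gives a lower bound whose distribution is known exactly (Lemma 2.1). The third estimate then disappears, and no separate tail bounds have to be combined.

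For $r=1$, Lemma 2.1 is the familiar step of expanding $\langle Ax,Ax\rangle$ and applying Cauchy–Schwarz, used for Orthogonal Matching Pursuit by Mo and Shen [9, Lemma II.1], among others. Conditioning on $A_S$ follows Tropp and Gilbert [10]. Averaging over $S$ and the chi-square law off the support appear in [6, 8], and the Laplace transform method is used in [6]. What we add is the use of the matrix form of the first step, with its exact distribution, in place of the spectral estimates.

**Remark 1.2.** *Since $\nu_X(A)$ is random, (1) is an event. The statement in [1] thus says that the probability that (1) holds and RART fails is at most $\epsilon$. Section 2 is a complete proof of this statement. One could also read it as a bound on the failure probability given the value of $\nu_X(A)$. That stronger version is Corollary 3.2.*

## 2. Average Case Analysis of RART

We begin with a deterministic inequality.

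**Lemma 2.1.** *Let $G\in\mathbb{R}^{m\times n}$, $S=\operatorname{rowsupp}(X)$, $V=\operatorname{orth}(X_{(S)})$, and $U=\operatorname{orth}(GX)$. Then*
$$
\|G_SV\|_F^2\leq\sum_{i\in S}\|U^*G_i\|_2^2 .
$$

*Proof.* The columns of $G_SV$ lie in the column space of $U$, so $\|G_SV\|_F=\|U^*G_SV\|_F$. This is at most $\|U^*G_S\|_F$ by Bessel's inequality, applied to each row of $U^*G_S$. □

The only formula we need from probability is the Gaussian integral
$$
\mathbb{E}\,e^{\lambda\chi^2_d}=(1-2\lambda)^{-d/2},\qquad \lambda<\tfrac12, \tag{2}
$$
where $\chi^2_d$ is the squared length of a standard Gaussian vector in $\mathbb{R}^d$. In [1], $X_{(S)}$ is assumed to be in general position. We use only the weaker assumption that it has rank $r$.

**Theorem 2.2** (RART Recovery). *Let $X\in\mathbb{R}^{n\times r}$ have rank $r\geq1$ and exactly $k>r$ nonzero rows. Let $A\in\mathbb{R}^{m\times n}$ be independent of $X$ with i.i.d. $\mathcal N(0,m^{-1})$ entries, and let $0<\epsilon<1$. Outside an event of probability at most $\epsilon$, RART returns $\hat X=X$ whenever*
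$$
m\geq \frac{3}{\nu_X(A)}\,k\left(\frac{\log(n/\epsilon)}{r}+1\right). \tag{3}
$$

*Proof.* By independence we may treat $X$ as fixed. Let $G=\sqrt m\,A$, take $S$, $U$, $V$ as in Lemma 2.1, and set
$$
w_i=\|U^*G_i\|_2^2,\qquad W=\|G_SV\|_F^2,\qquad t=\frac{3(\log(n/\epsilon)+r)}{mr}.
$$
Condition (3) reads $\nu_X(A)\geq kt$. It cannot hold unless $kt\leq1$, so we assume this. Then $t\leq\frac12$ and $m\geq k$. In particular, almost surely $G_S$ has rank $k$ and $U$ has $r$ columns.

If (3) holds, then by Definition 1.1 and Lemma 2.1,
$$
\min_{i\in S}w_i\;\geq\; kt\max_{i\in S}w_i\;\geq\; t\sum_{i\in S}w_i\;\geq\; tW. \tag{4}
$$
If also $w_j<tW$ for all $j\notin S$, then RART selects $T=S$ and returns $X$. It therefore suffices to show that $\mathbb{P}\{w_j\geq tW\}\leq\epsilon/n$ for each $j\notin S$.

Since $V$ is fixed and has orthonormal columns, $G_SV$ is a standard Gaussian $m\times r$ matrix, so $W\sim\chi^2_{mr}$. Given $G_S$, the matrix $U$ is fixed and $U^*G_j$ is standard Gaussian in $\mathbb{R}^r$. Hence $w_j\sim\chi^2_r$ is independent of $G_S$, and so of $W$. Markov's inequality and (2) give
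$$
\mathbb{P}\{w_j\geq tW\}\leq\mathbb{E}\,e^{\frac25(w_j-tW)}
=5^{r/2}\left(1+\tfrac{4t}{5}\right)^{-mr/2}
\leq e^{\,r-tmr/3}=\frac{\epsilon}{n}. \tag{5}
$$
The last inequality uses $5<e^2$ and $e^{2t/3}\leq1+\frac{4t}5$. The latter holds on $[0,\frac12]$ by convexity, since $e^{1/3}<\frac75$. □

The role of the rank is visible in (5). The threshold $tW$ is built from $mr$ independent squared Gaussians, while the score of an incorrect column is built from only $r$. The cost $\log(n/\epsilon)$ of the union bound is therefore charged to the product $mr$ rather than to $m$.

## 3. Strength of the Main Result

Neither result in this section is needed for Theorem 2.2. We keep the notation of its proof.

### 3.1. Conditioning on the Orthogonalized Coherence

The right-hand side of Lemma 2.1 also has an exact distribution, and it carries no information about $\nu_X(A)$.

**Lemma 3.1.** *Let $X$ be fixed and $m\geq k$. Then $W'=\sum_{i\in S}w_i$ has distribution $\chi^2_d$ with $d=r(m+k-r)$, and it is independent of $\nu_X(A)$.*

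*Proof.* Complete $V$ to an orthogonal matrix $[V\;V_\perp]$. Then $B=G_SV$ and $G_SV_\perp$ are independent standard Gaussian matrices, and we may take $U=B(B^*B)^{-1/2}$. Given $B$, the $r\times(k-r)$ matrix $Z=U^*G_SV_\perp$ is standard Gaussian. Thus the pair $(B,Z)$ is a standard Gaussian vector in $\mathbb{R}^d$, and
$$
U^*G_S=(B^*B)^{1/2}V^*+ZV_\perp^* . \tag{6}
$$
It follows that $W'=\|B\|_F^2+\|Z\|_F^2$ is the squared length of $(B,Z)$. Multiplying $(B,Z)$ by $c>0$ multiplies (6) by $c$, so $\nu_X(A)$ depends only on the direction of $(B,Z)$. The length and direction of a standard Gaussian vector are independent. □

**Corollary 3.2.** *Under the hypotheses of Theorem 2.2, $\mathbb{P}\{\hat X= X\mid\nu_X(A)\}\geq1-\epsilon$ almost surely on the event (3).*

*Proof.* Fix $X$ and assume $kt\le1$ as before. By (4), failure on the event (3) forces $w_j\geq tW'$ for some $j\notin S$. Since $w_j$ is independent of $G_S$, Lemma 3.1 shows that $w_j$, $W'$, and $\nu_X(A)$ are mutually independent. As $d\geq mr$, the computation (5) gives
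$$
\mathbb{P}\{w_j\geq tW'\mid\nu_X(A)\}\leq5^{r/2}\left(1+\tfrac{4t}{5}\right)^{-d/2}\leq\frac{\epsilon}{n}.
$$
Sum over $j\notin S$. If $X$ is random, average over its conditional distribution given $\nu_X(A)$. □

### 3.2. Accuracy of the Constant

The short proof loses at most a factor of $3/2$ in the universal constant.

**Proposition 3.3.** *Theorem 2.2 is false if $3$ is replaced by any positive constant $C<2$.*

*Proof.* Take $r=1$, $S=\{1,2\}$, $X_{(S)}=(1,1)^*$, and $\epsilon=\frac12$. Fix $c\in(C,2)$, put $m=\lceil2c\log n\rceil$, and let $n\to\infty$. All limits of random variables below are in probability. By the law of large numbers,
$$
\frac{w_i}{m}=\frac{\langle G_i,G_1+G_2\rangle^2}{m\|G_1+G_2\|_2^2}\to\frac12,\qquad i=1,2.
$$
Hence $\nu_X(A)\to1$, so (1) holds with probability tending to one. Moreover, $w_i/\log n\to c$ for $i\in S$.

The remaining $w_j$ are the squares of $n-2$ independent standard Gaussians, so the standard asymptotics of Gaussian maxima give $\max_{j\notin S}w_j/\log n\to2>c$. With probability tending to one, RART therefore omits an index of $S$, and $\hat X\neq X$. □

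## 4. Conclusion

The rank aware guarantee for RART does not require $A_S$ to be well conditioned. It needs only the total energy of $A_S$ on the column space of $X_{(S)}$, which for a Gaussian matrix is a scaled chi-square variable. This observation proves the theorem of [1] with $C=3$ and with general position weakened to a rank assumption.
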